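\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\p{\partial}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\sE{\mathbb{E}}
\def\sP{\mathbb{P}}
\def\sQ{\mathbb{Q}}
\def\sR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
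\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\mse}{mse}

\begin{document}

\title{Potential Minimizers as Approximate Markov Nash Equilibria\\ of Large Closed-Loop Games without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
A potential function turns the search for a Nash equilibrium into an optimization problem. In stochastic differential games, this reduction is available for distributed policies, and in general it breaks down once players react to each other's states. We prove that its conclusion survives in large games. We consider $N$ heterogeneous players who control their drifts at strongly convex costs, face independent nondegenerate additive noises, and interact through smooth bounded costs that depend on weighted aggregates of the states and have a potential structure. If the weights are $O(1/N)$, the feedback minimizing the potential is an $\eps$-Nash equilibrium of the full-information game, for every player and from every initial time and state, with $\eps$ decaying as a power of $N$. No monotonicity, convexity in the state or short horizon is assumed. The power depends on bounds on the data, and we show that no single power works for all games. On sparser networks, with weights at most $\rho\ge 1/N$ and bounded row and column sums, the gain from deviating is $O(\rho^{1/6})$ on average over players. The main step combines an entropy argument with a dimension-free Carleman estimate, and shows that the population chooses among competing equilibria immediately after the initial time.

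\section{Introduction}

In a closed-loop game every player observes all states, so that a deviation by one player changes the later actions of the others. The natural solution concept is the Markov Nash equilibrium, a single feedback profile that is an equilibrium from every initial time and state. For a stochastic differential game with $N$ players, it is described by $N$ coupled nonlinear partial differential equations (PDEs).

For large $N$, this system is well understood under monotonicity conditions, through the master equation \cite{CDLL} or through non-asymptotic estimates \cite{CJR}. These conditions typically fail in coordination problems such as synchronization \cite{CCS}, where several equilibria compete. A mean field equilibrium then still gives an approximate equilibrium of the finite game (see e.g., \cite{Lacker}), but only for the initial distribution from which it was computed.

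Potential games \cite{MS} offer another route, which needs neither monotonicity nor identical players. Guo and Zhang \cite{GZ} show that if each player observes only her own state and the costs have a static potential, then the dynamic game has an explicit potential function $\Phi$. Two obstacles separate this result from Markov Nash equilibria. A minimizer of $\Phi$ over such distributed policies depends in general on the initial state. If the players are instead allowed to observe each other, a common minimizer exists, but $\Phi$ is no longer a potential. Indeed, under a rank condition, a linear-quadratic game with full state feedback is a Markov potential game only if all players have the same cost \cite[Section 4.3]{GZ}; see also \cite{HSPK}.

One may try to relax the potential identity by an error $\alpha$, as in \cite{GLZ}. Guo, Wang and Zhang \cite{GWZ} develop the large-population theory of this approach for open-loop controls, and leave open the construction of a closed-loop potential with vanishing $\alpha$. The closed-loop bounds in \cite{LZ} need not vanish as $N\to\infty$. For unrestricted feedback policies, $\alpha$ stays bounded away from zero even without any interaction in the costs (Remark \ref{rmk:alpha}). What one needs from a potential, however, is only that its minimizer be an equilibrium. This paper proves that statement directly.

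\paragraph{Our work.}
We study games with drift control, independent nondegenerate additive noises, strongly convex control costs, and smooth bounded state costs with a potential structure. Each player feels the others through a weighted aggregate of their states, with weights at most $\rho\in[1/N,1]$ whose row and column sums are at most one. Let $\phi^*$ be the feedback that minimizes $\Phi$ over all full-information policies. It is obtained from one Hamilton--Jacobi--Bellman (HJB) equation.

\begin{itemize}
\item We prove that no player can gain more than $C(N\rho^{8/7})^{q}$ by deviating from $\phi^*$, from any initial time and state, where $C,q>0$ do not depend on $N$ (Theorem \ref{thm:main}). Thus $\phi^*$ is an approximate Markov Nash equilibrium for weights of order $1/N$, and on regular graphs of degree much larger than $N^{7/8}$. The average gain over players is at most $C\rho^{1/6}$, with no relation required between the degree and $N$. The conclusions extend to uniform near-minimizers of $\Phi$ (Corollary \ref{cor:robust}).

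We know of no earlier result that obtains approximate Markov Nash equilibria of such games from a single control problem without a monotonicity, uniqueness or smallness condition, even for identical players.

\item We show that the exponent $q$ must depend on the data. For each $k$ there are games with weights $1/(N-1)$, and with bounds depending only on $k$, in which some player gains at least a constant times $N^{-1/k}$ (Theorem \ref{thm:lower}).

\item We identify the mechanism behind the upper bound. From any initial state, the future aggregate of each player is determined by the state a time $\tau$ later, up to a mean square error $C\tau^{-\lambda}N\rho^{8/7}$. From then on she approximately follows a distributed policy (Theorem \ref{thm:selection}). This rests on a unique continuation estimate whose constants do not depend on $N$ (Theorem \ref{thm:stability}).
\end{itemize}

\paragraph{Our approach.}
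The controls generated by $\phi^*$ form an open-loop equilibrium, so a player can profit only from the reaction of the others. Without monotonicity this reaction need not be small. When two collective behaviors have almost the same potential, one player can tip the whole population towards the one she prefers. Information bounds show that few players are pivotal in this sense, an idea found in \cite{AS} and, in continuous time, in \cite{Lacker}. A Nash equilibrium must however deter \emph{every} player. We show that nobody remains pivotal for long.

We first condition the optimal trajectory on a coarse record of a small subset of players. This costs little entropy, and by the minimality of $\phi^*$ it leaves an approximate distributed equilibrium. The step adapts decompositions of Gibbs measures into near-product measures \cite{Eldan,Austin,JKR}; under convexity, distributed and full-information control are compared in \cite{JL}. We then run two copies of the system that share their noise up to time $\tau$. They give two approximate equilibria whose policies nearly agree up to $\tau$, and a Carleman estimate forces them to nearly agree afterwards.

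The closest precedent for the last step is due to Briani and Cardaliaguet \cite{BC}, who prove by backward uniqueness that a minimizer of a mean field control problem is the unique minimizer from any later point of its trajectory. This leads to convergence rates on an open dense set of initial conditions \cite{CS,CJMS}. Here we need a quantitative version for a finite heterogeneous system, uniform over all initial states. Since the players start from points, we use the heat kernel as a weight, following \cite{Poon,Escauriaza,KT}. Other Carleman estimates for mean field game systems appear in \cite{KA}.

\paragraph{Notation.}
We write $I_N=\{1,\dots,N\}$, $x=(x_i)_{i\in I_N}\in\sR^{Nd}$, and $\p_i$ for the gradient in $x_i$. The measure $\nu$ on $[0,T]$ is the Lebesgue measure plus a unit mass at $T$. Relative entropy, total variation distance and Shannon entropy are denoted by $\KL$, $\TV$ and $\Ent$. Unless stated otherwise, $C$ is a constant that depends only on $d$, on an upper bound for $T$, and on the constant $K$ in (H.\ref{H:reg}). It may change from line to line. The main results are proved in Section \ref{sec:proofs}, and the a priori estimates in Appendix \ref{sec:technical}.

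\section{Closed-Loop Game and Its Potential Function}

\begin{Definition}[Closed-loop game $\cG_{\rm cl}$]
Let $T>0$, $N\ge2$, $d\ge1$, and let $\cH$ be a separable Hilbert space. The policy class $\pi_i$ of player $i$ consists of all bounded Borel functions $\phi_i:[0,T]\times\sR^{Nd}\to\sR^d$. Given $\phi\in\pi^{(N)}=\prod_i\pi_i$ and $(t,x)$, the state is the unique weak solution of
\begin{equation}\label{eq:state}
\d X^i_s=\phi_i(s,X_s)\,\d s+\sigma_i\,\d W^i_s,\quad s\in[t,T];\qquad X^i_t=x_i,\quad i\in I_N,
\end{equation}
where the $W^i$ are independent $d$-dimensional Brownian motions. Player $i$ minimizes
\begin{equation}\label{eq:cost}
V_i^{t,x}(\phi)=\sE\bigg[\int_t^T\Big(c_i\big(s,X^i_s,\phi_i(s,X_s)\big)+f_i\big(s,X^i_s,z_i(X_s)\big)\Big)\d s+g_i\big(X^i_T,z_i(X_T)\big)\bigg],
\end{equation}
where her aggregate is $z_i(x)=\sum_{j\ne i}w_{ij}\psi_{ij}(x_j)$, with $w_{ij}\ge0$, $w_{ii}=0$ and $\psi_{ij}:\sR^d\to\cH$.
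\end{Definition}

\begin{Definition}[Approximate Markov Nash equilibrium]
For $\phi\in\pi^{(N)}$, let
$$
\Gap_i^{t,x}(\phi)=V_i^{t,x}(\phi)-\inf_{\phi_i'\in\pi_i}V_i^{t,x}((\phi'_i,\phi_{-i})).
$$
The profile $\phi$ is a Markov $\eps$-Nash equilibrium if $\Gap_i^{t,x}(\phi)\le\eps$ for all $i\in I_N$ and all $(t,x)\in[0,T]\times\sR^{Nd}$.
\end{Definition}

The size of individual interactions is measured by $\rho\coloneqq\max\{1/N,\max_{i,j}w_{ij}\}$. We impose a regularity condition and the potential structure of \cite[Theorem 3.1]{GZ}.

\begin{Assumption}\label{H:reg}
There exists $K\ge1$ such that for all $i,j\in I_N$:
\begin{enumerate}[(1)]
\item $\sum_lw_{il}\le1$, $\sum_lw_{li}\le1$, and $\sigma_i\in\sR^{d\times d}$ satisfies $|\sigma_i|,|\sigma_i^{-1}|\le K$.
\item $(t,y,a)\mapsto c_i(t,y,a)$ is $C^2$, with $K^{-1}I\le\p_{aa}c_i\le KI$ and $|\p_{ya}c_i|,|\p_{ta}c_i|\le K$. At $a=0$, $c_i$ and its first derivatives are bounded by $K$.
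\item $\psi_{ij}$ takes values in the closed unit ball of $\cH$. The functions $\psi_{ij}(y)$, $f_i(t,y,\zeta)$ and $g_i(y,\zeta)$ are $C^3$. They and their derivatives up to order three are bounded by $K$ for $\|\zeta\|\le1$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{H:pot}
There exist $F:[0,T]\times\sR^{Nd}\to\sR$ and $G:\sR^{Nd}\to\sR$ such that for each $i$, the functions $F(t,x)-f_i(t,x_i,z_i(x))$ and $G(x)-g_i(x_i,z_i(x))$ do not depend on $x_i$.
\end{Assumption}

We normalize $F(t,0)=G(0)=0$. Changing one coordinate at a time then shows that $F$ and $G$ are bounded and $C^3$ with bounded derivatives, with bounds depending on $N$. Multiplying the state and action of player $i$ by $\sigma_i^{-1}$ preserves both assumptions, with a larger $K$. \emph{We therefore take $\sigma_i=I$ from now on.}

\begin{Example}[Crowd motion and synchronization]
Let the running and terminal interaction costs of player $i$ be $\sum_jw_{ij}h_{ij}(x_i-x_j)$ and $\sum_jw_{ij}r_{ij}(x_i-x_j)$, where $w$ is symmetric, $h_{ij}(y)=h_{ji}(-y)$ and $r_{ij}(y)=r_{ji}(-y)$. This is the crowd motion game of \cite[Example 3.1]{GZ}, and (H.\ref{H:pot}) holds. Suppose that the kernels are uniformly bounded in the Sobolev space $H^{s+3}$ of $\sR^d$ or of a torus, with $s>d/2+3$. Then (H.\ref{H:reg})(3) holds after rescaling, with $\cH=H^s\times H^s$, $\psi_{ij}(y)=(h_{ij}(\cdot-y),r_{ij}(\cdot-y))$, and $f_i,g_i$ given by point evaluation. The kernels may be attractive or repulsive.
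\end{Example}

\begin{Example}[Potential mean field games]\label{ex:mfg}
Let $\psi:\sR^d\to\cH$ and $\Psi:\cH\to\sR$ be smooth, with all derivatives bounded on $\sR^d$ and on bounded sets respectively, and let $\|\psi\|\le1$. Take $w_{ij}=1/N$ for $j\neq i$, $\psi_{ij}=\psi$ and $f_i(t,y,\zeta)=N\big(\Psi(\zeta+\psi(y)/N)-\Psi(\zeta)\big)$, and define $g_i$ in the same way. Then (H.\ref{H:reg})(3) holds uniformly in $N$, and $F(t,x)=N\Psi(\frac1N\sum_j\psi(x_j))$ up to a constant. The cost $f_i$ is within $O(1/N)$ of the usual mean field cost $\langle\nabla\Psi(\zeta),\psi(y)\rangle$. The function $\Psi$ need not be convex.
\end{Example}

Define on all of $\pi^{(N)}$ the function
\begin{equation}\label{eq:Phi}
\Phi^{t,x}(\phi)=\sE\bigg[\int_t^T\Big(\sum_{i}c_i\big(s,X^i_s,\phi_i(s,X_s)\big)+F(s,X_s)\Big)\d s+G(X_T)\bigg].
\end{equation}
Its restriction to distributed policies $\phi_i(t,x_i)$ is the exact potential of \cite[Theorem 3.1]{GZ}. We keep the name, although $\Phi$ is in general not a potential of $\cG_{\rm cl}$.

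\begin{Remark}[No $\alpha$-potential with small $\alpha$]\label{rmk:alpha}
Take $d=T=1$, $c_i=a^2/2$, $f_i=g_i=0$ and $(t,x)=(0,0)$. Let $\phi_1\in\{0,1\}$, $\phi_2\in\{0,\mathbf 1_{\{x_1>0\}}\}$, and let the other policies be zero. Around the cycle formed by these four profiles, the cost changes of the deviating players add up to $\frac12\int_0^1(\sP(W^1_s>-s)-\frac12)\d s>0$, for every $N$. If some function tracked all unilateral cost changes up to $\alpha$, this sum would be at most $4\alpha$.
\end{Remark}

Let $H_i(t,y,p)=\min_a\{c_i(t,y,a)+a\cdot p\}$, with minimizer $\hat a_i(t,y,p)$. By (H.\ref{H:reg})(2), $\hat a_i$ is $C^1$ and $C$-Lipschitz in $(y,p)$, $|\hat a_i|\le C(1+|p|)$, and at each $(t,y)$,
\begin{equation}\label{eq:convex}
c_i(a)+a\cdot p-H_i(p)\ge\frac1{2K}|a-\hat a_i(p)|^2,\qquad |p-p'|\le K|\hat a_i(p)-\hat a_i(p')|.
\end{equation}
The HJB equation of \eqref{eq:Phi} and the associated feedback are
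\begin{equation}\label{eq:HJB}
\p_tU+\tfrac12\Delta U+\sum_iH_i(t,x_i,\p_iU)+F=0,\quad U(T,\cdot)=G;\qquad \phi_i^*(t,x)\coloneqq\hat a_i(t,x_i,\p_iU(t,x)).
\end{equation}
The next proposition shows that $\phi^*_i$, and also the best response to $\phi^*_{-i}$, are bounded uniformly in $N$.

\begin{Proposition}\label{prop:apriori}
Assume (H.\ref{H:reg}) and (H.\ref{H:pot}).
\begin{enumerate}[(1)]
\item Equation \eqref{eq:HJB} has a bounded classical solution, $\phi^*$ is Lipschitz in $x$ with a constant that may depend on $N$, $|\phi^*_i|\le C$, and $U(t,x)=\Phi^{t,x}(\phi^*)$. If the feedback in \eqref{eq:state} and \eqref{eq:Phi} is replaced by a square-integrable progressive control $a$ on any filtered space, the resulting cost is at least
\begin{equation}\label{eq:verif}
U(t,x)+\frac1{2K}\,\sE\int_t^T\sum_i|a^i_s-\phi^*_i(s,X_s)|^2\,\d s.
\end{equation}
\item For each $i$ there exists $\beta_i\in\pi_i$ with $|\beta_i|\le C$ such that for all $(t,x)$,
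$$
V_i^{t,x}((\beta_i,\phi^*_{-i}))=\bar V_i(t,x)\coloneqq\inf_{\phi_i'\in\pi_i}V_i^{t,x}((\phi_i',\phi^*_{-i})).
$$
The infimum is unchanged if player $i$ may use any square-integrable progressive control against the feedbacks $\phi^*_{-i}$.
\end{enumerate}
\end{Proposition}

\section{Potential Minimizer as Approximate Markov Nash Equilibrium}

We now state the main result.

\begin{Theorem}\label{thm:main}
Assume (H.\ref{H:reg}) and (H.\ref{H:pot}). There exist $C,q>0$, depending only on $K$, $T$ and $d$, such that for all $(t,x)\in[0,T]\times\sR^{Nd}$,
\begin{align}
\max_{i\in I_N}\Gap_i^{t,x}(\phi^*)&\le C\big(N\rho^{8/7}\big)^{q},\label{eq:max}\\
\frac1N\sum_{i\in I_N}\Gap_i^{t,x}(\phi^*)&\le C\rho^{1/6}.\label{eq:avg}
\end{align}
In particular, if $w_{ij}\le K/N$ for all $i,j$, then $\phi^*$ is a Markov $\eps$-Nash equilibrium of $\cG_{\rm cl}$ with $\eps=CN^{-q/7}$.
\end{Theorem}

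\begin{Remark}
If $c_i=|a|^2/2$ and $\sigma_i=I$, then $e^{-U}$ solves a linear equation, and the profile is explicit:
\begin{equation}\label{eq:hopf}
\phi_i^*(t,x)=\p_i\log\sE\exp\Big(-\int_t^TF(s,x+W_{s-t})\,\d s-G(x+W_{T-t})\Big).
\end{equation}

Changing the running and terminal costs of a player by at most $\alpha$ in the supremum norm changes her gap at $\phi^*$ by at most $2(T+1)\alpha$. The theorem therefore also covers the usual mean field costs in Example \ref{ex:mfg}.

We do not claim that exact equilibria are close to $\phi^*$. Closeness of exact closed-loop and open-loop equilibria is proved in \cite{CJR} under semi-monotonicity, and covers regular graphs of degree much larger than $\sqrt N$. We also do not claim that the exponents $8/7$ and $1/6$ are optimal. Common noise, controlled volatility and interaction through controls are not covered.
\end{Remark}

The conclusion is stable under errors in the minimization of $\Phi$.

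\begin{Corollary}\label{cor:robust}
Assume (H.\ref{H:reg}) and (H.\ref{H:pot}), and let $\eta\in(0,1]$. Let $\phi\in\pi^{(N)}$ satisfy $|\phi_j|\le R$ for all $j$, and $\Phi^{t,x}(\phi)\le U(t,x)+\eta$ for all $(t,x)$. Then
$$
\Gap_i^{t,x}(\phi)\le\Gap_i^{t,x}(\phi^*)+C_R\sqrt\eta\qquad\text{for all $i$ and $(t,x)$},
$$
where $C_R$ depends only on $R$, $K$, $T$ and $d$.
\end{Corollary}

For a fixed initial distribution, mean field approximations typically give rates whose exponents depend at most on the dimension. This is no longer so when all players and all initial states are considered.

\begin{Theorem}\label{thm:lower}
For each integer $k\ge1$ there exist $K_k,\delta_k>0$ with the following property. For all large $N$ there is a game with $d=2$, $T=1$ and $w_{ij}=1/(N-1)$ for $j\ne i$, which satisfies (H.\ref{H:reg}) with $K=K_k$ and (H.\ref{H:pot}), and for which
$$
\max_{i\in I_N}\Gap_i^{0,0}(\phi^*)\ge\delta_kN^{-1/k}.
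$$
\end{Theorem}

\section{Immediate Selection of a Distributed Equilibrium}\label{sec:selection}

This section describes how the population behaves under $\phi^*$. An \emph{environment} is a H\"older continuous path $\zeta_i$ from $[0,T]$, or from a terminal subinterval, to the closed unit ball of $\cH$. If the aggregate of player $i$ is frozen at $\zeta_i$, she faces a control problem in $\sR^d$. Its value $u=u_i[\zeta_i]$ and optimal distributed policy $b_i[\zeta_i]$ are given by
\begin{equation}\label{eq:single}
\begin{gathered}
\p_tu+\tfrac12\Delta u+H_i(t,y,\nabla u)+f_i(t,y,\zeta_i(t))=0,\qquad u(T,y)=g_i(y,\zeta_i(T)),\\
b_i[\zeta_i](t,y)=\hat a_i(t,y,\nabla u(t,y)).
\end{gathered}
\end{equation}
To treat running and terminal costs together, we set $\ell_i(t,\cdot)=f_i(t,\cdot)$ and $L(t,\cdot)=F(t,\cdot)$ for $t<T$, and $\ell_i(T,\cdot)=g_i$ and $L(T,\cdot)=G$.

\begin{Lemma}\label{lem:single}
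Assume (H.\ref{H:reg}). For each environment $\zeta_i$, \eqref{eq:single} has a classical solution with bounded $\p_tu$ and with $|u|+|\nabla u|+|\nabla^2u|\le C$. In particular, $b_i[\zeta_i]$ is bounded by $C$ and $C$-Lipschitz in $y$. If $\d Y_s=a_s\d s+\d B_s$ and $Y_t=y$, with $B$ a Brownian motion and $a$ square-integrable and progressive, then
\begin{equation}\label{eq:regret}
\sE\bigg[\int_t^Tc_i(s,Y_s,a_s)\d s+\int_{[t,T]}\ell_i(s,Y_s,\zeta_i(s))\,\d\nu\bigg]-u(t,y)\ge\frac1{2K}\sE\int_t^T\big|a_s-b_i[\zeta_i](s,Y_s)\big|^2\d s,
\end{equation}
and the left side vanishes for $a_s=b_i[\zeta_i](s,Y_s)$.
\end{Lemma}

Fix $x\in\sR^{Nd}$ and a profile $\zeta=(\zeta_i)_{i\in I_N}$ of environments on $[0,T]$. Let $Y^j$ be the diffusion with drift $b_j[\zeta_j]$ started from $x_j$, and define the consistency error
$$
e_i(\zeta)=\sup_{t\in[0,T]}\Big\|\zeta_i(t)-\sum_jw_{ij}\sE[\psi_{ij}(Y^j_t)]\Big\|.
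$$
If all $e_i(\zeta)$ vanish and the costs are affine in the aggregate, then $(b_i[\zeta_i])_{i}$ is a distributed Nash equilibrium from $(0,x)$. There may be many such profiles. The next theorem shows that they can be told apart by their policies on any initial time interval. For $h$ defined on $\sR^d$, write $\|h\|_{i,t}^2=\sE|h(x_i+W^i_t)|^2$.

\begin{Theorem}\label{thm:stability}
Assume (H.\ref{H:reg}). There exist $C,\lambda>0$, depending only on $K$, $T$ and $d$, such that the following holds. Let $\zeta,\zeta'$ be two profiles of environments, and set $v_i=u_i[\zeta_i]-u_i[\zeta_i']$ and $\bar e_i^2=e_i(\zeta)^2+e_i(\zeta')^2$. Then for all $i\in I_N$, $t\in[0,T]$ and $\tau\in(0,T)$,
\begin{align}
\|\zeta_i(t)-\zeta_i'(t)\|^2&\le C\sum_jw_{ij}\int_0^t\|\nabla v_j(s)\|_{j,s}^2\,\d s+C\bar e_i^2,\label{eq:forward}\\
\sum_j\int_0^T\|\nabla v_j(s)\|_{j,s}^2\,\d s&\le C\tau^{-\lambda}\sum_j\Big(\int_0^\tau\|\nabla v_j(s)\|_{j,s}^2\,\d s+\bar e_j^2\Big).\label{eq:uc}
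\end{align}
\end{Theorem}

Under the potential condition, this implies that the choice among the competing profiles is made at the start.

\begin{Theorem}\label{thm:selection}
Assume (H.\ref{H:reg}) and (H.\ref{H:pot}), and let $\lambda$ be as in Theorem \ref{thm:stability}. Let $X$ be the state under $\phi^*$ started from any $(t,x)$, and let $\tau\in(0,T-t)$. For $s\in[t+\tau,T]$ put $\hat z_i(s)=\sE[z_i(X_s)\mid X_{t+\tau}]$, and define
$$
D_i=\int_{[t+\tau,T]}\sE\|z_i(X_s)-\hat z_i(s)\|^2\,\nu(\d s).
$$
Then
\begin{equation}\label{eq:selection}
\max_iD_i\le C\tau^{-\lambda}N\rho^{8/7},\qquad\frac1N\sum_iD_i\le C\tau^{-\lambda}\rho^{1/7},
\end{equation}
and for every $i\in I_N$,
\begin{equation}\label{eq:distributed}
\sE\int_{t+\tau}^T\big|\phi^*_i(s,X_s)-b_i[\hat z_i](s,X^i_s)\big|^2\d s\le C\sqrt{D_i}.
\end{equation}
\end{Theorem}

\section{Proofs of Main Results}\label{sec:proofs}

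A shift of time only shortens the horizon, and all constants below are uniform over shorter horizons. We therefore take the initial time to be $0$. We often use the following consequence of Girsanov's theorem. If $|\chi|\le C$, $B$ is a $d$-dimensional Brownian motion, and $Z$ is the stochastic exponential of $\int\chi\cdot\d B$, then
\begin{equation}\label{eq:girsanov}
\sE[Z_T^p]\le C\quad\text{for }|p|\le7,\qquad\sE|Z_\tau-1|\le C\sqrt\tau.
\end{equation}

\subsection{Proof of Theorem \ref{thm:stability}}

We need a Carleman inequality of the type found in \cite{Escauriaza,KT}, with boundary terms and with an arbitrarily large constant in front of the gradient. It has a short direct proof. In the lemma, $\|\cdot\|_t$ stands for $\|\cdot\|_{i,t}$ with any fixed $i$.

\begin{Lemma}\label{lem:carleman}
Let $M\ge1$ and $\lambda_M=(1+2MT)e^{MT}$. There is a nonincreasing function $\omega$ on $(0,T]$, depending only on $M$ and $T$, with $1\le\omega(t)\le(T/t)^{\lambda_M}$, such that for all $s\in(0,T)$ and all bounded $v\in C^{1,2}([0,T]\times\sR^d)$ with bounded derivatives,
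$$
\frac M2\int_s^T\omega\|\nabla v\|_t^2\,\d t\le2\int_s^T\omega\big\|\p_tv+\tfrac12\Delta v\big\|_t^2\,\d t+\|\nabla v(T)\|_T^2+\lambda_M\,\omega(s)\|\nabla v(s)\|_s^2.
$$
\end{Lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\sR^d$, and let $(h_m)_{m\in\mathbb N_0^d}$ be its orthonormal Hermite basis, so that $(\Delta-y\cdot\nabla)h_m=-|m|h_m$. Let $a_m(t)$ and $r_m(t)$ be the coefficients in this basis of $v$ and of $\p_tv+\frac12\Delta v$, evaluated at $(t,x_i+\sqrt t\,y)$. Gaussian integration by parts gives
\begin{equation}\label{eq:modes}
a_m'=\frac{|m|}{2t}a_m+r_m,\qquad\|\nabla v\|_t^2=\sum_m\frac{|m|}{t}a_m^2,\qquad\big\|\p_tv+\tfrac12\Delta v\big\|_t^2=\sum_mr_m^2.
\end{equation}
Put $\mu(t)=\lambda_Me^{-Mt}\ge1+2MT$, let $\Omega$ solve $\Omega'=-\mu\Omega/t$ with $\Omega(T)=1/T$, and set $\omega=t\Omega$. Then $\omega(T)=1$ and $\omega'=-(\mu-1)\omega/t$, which gives the stated properties of $\omega$.

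Fix $m$ with $n=|m|\ge1$ and drop the index. By \eqref{eq:modes} and Young's inequality,
\begin{align*}
\frac{\d}{\d t}\big[(\mu-n)\Omega a^2\big]&=-M\mu\Omega a^2-\frac{(\mu-n)^2}{t}\Omega a^2+2(\mu-n)\Omega ar\\
&\le-\Big(M\mu+\frac{(\mu-n)^2}{2t}\Big)\Omega a^2+2\omega r^2.
\end{align*}
The last parenthesis is at least $Mn/2$. This is clear if $n\le2\mu$, and otherwise $(n-\mu)^2\ge n^2/4\ge n\mu/2\ge nMT$. Integrate over $[s,T]$, using $n-\mu\le n$ at $T$ and $\mu-n\le\lambda_Mn$ at $s$:
$$
\frac M2\int_s^Tn\Omega a^2\,\d t\le2\int_s^T\omega r^2\,\d t+n\Omega(T)a(T)^2+\lambda_M\,n\Omega(s)a(s)^2.
$$
Since $n\Omega a^2=\omega\cdot(n/t)a^2$, summing over $m\ne0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Let $Y^j$ and $Y'^j$ have drifts $b_j[\zeta_j]$ and $b_j[\zeta'_j]$ and the same driving Brownian motion. The drifts are $C$-Lipschitz and differ by at most $C|\nabla v_j|$. By Gronwall's inequality, followed by Girsanov's theorem, the Cauchy--Schwarz inequality and \eqref{eq:girsanov},
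$$
\sE|Y^j_t-Y'^j_t|\le C\int_0^t\sE|\nabla v_j(s,Y^j_s)|\,\d s\le C\int_0^t\|\nabla v_j(s)\|_{j,s}\,\d s.
$$
As $\psi_{ij}$ is Lipschitz and $\sum_jw_{ij}\le1$, this gives \eqref{eq:forward}.

Set $A(t)=\sum_j\|\nabla v_j(t)\|_{j,t}^2$, $\Gamma(t)=\sum_j\|\zeta_j(t)-\zeta_j'(t)\|^2$ and $E_0=\int_0^\tau A\,\d t+\sum_j\bar e_j^2$. Subtracting the equations \eqref{eq:single} and using the gradient bound of Lemma \ref{lem:single} yields
\begin{equation}\label{eq:source}
\sum_j\big\|\p_tv_j+\tfrac12\Delta v_j\big\|_{j,t}^2\le CA(t)+C\Gamma(t),\qquad A(T)\le C\Gamma(T).
\end{equation}
Choose $s\in[\tau/2,\tau]$ with $A(s)\le2E_0/\tau$. Take $\omega$ from Lemma \ref{lem:carleman} and put $J=\int_s^T\omega A\,\d t$. Sum \eqref{eq:forward} over $i$, using $\sum_iw_{ij}\le1$. Because $\omega$ is nonincreasing,
\begin{equation}\label{eq:causal}
\omega(t)\Gamma(t)\le C\omega(t)\Big(\int_s^tA+E_0\Big)\le CJ+C\omega(s)E_0,\qquad t\in[s,T].
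\end{equation}
Apply Lemma \ref{lem:carleman} to each $v_j$, sum over $j$, and insert \eqref{eq:source} and \eqref{eq:causal}. We obtain
$$
\frac M2J\le C_1J+\Big(C_1+\frac{2\lambda_M}\tau\Big)\omega(s)E_0,
$$
where $C_1$ does not depend on $M$. Take $M=2C_1+2$. Since $\int_0^TA\le E_0+J$ and $\omega(s)\le(2T/\tau)^{\lambda_M}$, \eqref{eq:uc} follows with $\lambda=\lambda_M+1$. As $\lambda_M$ increases with $T$, the same $\lambda$ serves for all shorter horizons.
\end{proof}

\subsection{Decomposition of the Optimal Trajectory}\label{sec:decomp}

In Sections \ref{sec:decomp}--\ref{sec:proof_main}, the filtration $(\cF_t)$ is generated by two independent $Nd$-dimensional Brownian motions $W$ and $\widetilde W$. Let $X$ be the strong solution of \eqref{eq:state} under $\phi^*$ from $(0,x)$, and let $\alpha^i_t=\phi^*_i(t,X_t)$. Put
$$
\kappa=\rho^{1/6},\qquad z_i^>(x)=\sum_{j>i}w_{ij}\psi_{ij}(x_j),\qquad\mse(z\mid\Theta)=\int\sE\big\|z(X_t)-\sE[z(X_t)\mid\Theta]\big\|^2\nu(\d t).
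$$
We first find a random variable of small entropy that predicts the aggregates.

\begin{Lemma}\label{lem:code}
For each $i_0\in I_N$ there is a measurable map $\mathfrak c$ from the path space to a countable set such that $\Theta=\mathfrak c(X)$ satisfies
\begin{equation}\label{eq:code}
\Ent(\Theta)\le CN\kappa^2,\qquad\mse(z_{i_0}\mid\Theta)+\frac1N\sum_i\big(\mse(z_i\mid\Theta)+\mse(z_i^>\mid\Theta)\big)\le C\kappa^2.
\end{equation}
\end{Lemma}

\begin{proof}
Let $t_l=l\kappa^2$. For $t\in[t_l,t_{l+1})$ define $\check X^j_t=x_j+\kappa\lfloor(X^j_{t_l}-x_j)/\kappa\rfloor$, rounding each coordinate. As $\alpha^j$ is bounded, $\sE|\check X^j_t-X^j_t|^2\le C\kappa^2$. Let $S\subset I_N$ contain each index with probability $\kappa^4$, independently of the other indices and of $X$. Given $X$, the estimator
$$
\kappa^{-4}\sum_{j\in S}w_{ij}\psi_{ij}(\check X^j_t)
$$
has mean $z_i(\check X_t)$ and variance at most $\kappa^{-4}\sum_jw_{ij}^2\le\kappa^{-4}\rho=\kappa^2$. It thus estimates $z_i(X_t)$ with mean square error at most $C\kappa^2$. The same holds for $z_i^>$ if the sum is restricted to $j>i$. Since $\sE|S|=N\kappa^4$, we can fix a deterministic $S$ with $|S|\le CN\kappa^4$ for which the errors of these estimators, combined as in \eqref{eq:code}, are at most $C\kappa^2$.

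Let $\Theta$ list the coordinates of $(\check X^j_{t_l}-\check X^j_{t_{l-1}})/\kappa$ for $j\in S$ and $0<t_l\le T$. The estimators are functions of $\Theta$, which proves the second bound. The list has at most $dT\kappa^{-2}|S|$ integer entries. Each has second moment at most $C$, hence entropy at most $C$. Subadditivity of entropy gives the first bound.
\end{proof}

Now let $\Theta$ be any countably valued $\cF_T$-measurable variable satisfying \eqref{eq:code}. For a value $\vartheta$ of probability $p_\vartheta>0$, let $\sP^\vartheta=\sP(\cdot\mid\Theta=\vartheta)$, with expectation $\sE^\vartheta$. We use F\"ollmer's theorem \cite{Follmer,Leonard}: if $\KL(\sP'|\sP)<\infty$, there is a progressive process $\theta$ with $\sE'\int_0^T|\theta_t|^2\d t\le2\KL(\sP'|\sP)$ such that $B=W-\int_0^\cdot\theta_t\,\d t$ is an $(\cF_t)$-Brownian motion under $\sP'$. Here $\KL(\sP^\vartheta|\sP)=-\log p_\vartheta$. Thus under $\sP^\vartheta$,
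\begin{equation}\label{eq:theta}
\d X^i_t=(\alpha^i_t+\theta^i_t)\,\d t+\d B^i_t,\qquad\text{and}\qquad\sum_i\sE[h_i]\le CN\kappa^2\quad\text{for }h_i\coloneqq\sE^\vartheta\int_0^T|\theta^i_t|^2\d t.
\end{equation}
Here and below, a quantity that depends on $\vartheta$ is viewed under $\sE$ as a function of $\Theta$.

For each $\vartheta$, the path $\bar z_i(t)=\sE^\vartheta[z_i(X_t)]$ is an environment. Write $u_i=u_i[\bar z_i]$ and $b_i=b_i[\bar z_i]$, and define the regret
$$
r_i=\sE^\vartheta\bigg[\int_0^Tc_i(t,X^i_t,\alpha^i_t+\theta^i_t)\,\d t+\int\ell_i(t,X^i_t,\bar z_i(t))\,\d\nu\bigg]-u_i(0,x_i).
$$
Let $Y^i$ solve $\d Y^i_t=b_i(t,Y^i_t)\d t+\d B^i_t$ with $Y^i_0=x_i$. By \eqref{eq:regret} and Gronwall's inequality,
\begin{equation}\label{eq:close}
\sE^\vartheta\int_0^T|\alpha^i_t+\theta^i_t-b_i(t,X^i_t)|^2\d t+\sE^\vartheta\sup_t|X^i_t-Y^i_t|^2\le Cr_i,\qquad\text{hence}\quad e_i(\bar z)^2\le C\sum_jw_{ij}r_j.
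\end{equation}
The next proposition uses the joint minimality of $\phi^*$ over all players. It shows that $\bar z$ is typically almost consistent.

\begin{Proposition}\label{prop:mixture}
We have $\sum_i\sE[r_i]\le CN\kappa$.
\end{Proposition}

\begin{proof}
Fix $\vartheta$ and $\delta\in(0,1)$. Give each player $i$ her own independent copy of the filtered space with measure $\sP^\vartheta$, and an independent coin tossed at time $0$. With probability $\delta$ she follows the process $Y^i$ of her copy, and otherwise the process $X^i$ of her copy. Call the result $\hat X^i$. The $\hat X^i$ are independent and are driven by independent Brownian motions, with square-integrable drifts. By \eqref{eq:verif}, their cost $\hat\cC_\vartheta$ in \eqref{eq:Phi} is at least $U(0,x)$. We compare it with
$$
\cC_\vartheta=\sE^\vartheta\bigg[\sum_i\int_0^Tc_i(t,X^i_t,\alpha^i_t+\theta^i_t)\,\d t+\int L(t,X_t)\,\d\nu\bigg].
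$$
Since $\alpha^i$ is bounded, adding $\theta^i$ changes $c_i$ by at most $C(|\theta^i|+|\theta^i|^2)$. By \eqref{eq:theta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:excess}
\sE[\cC_\Theta]\le U(0,x)+CN\kappa.
\end{equation}

Realize $X$ under $\sP^\vartheta$ on a further independent copy, and denote by $\hat\sE$ the expectation on the product space. Changing one coordinate at a time and using (H.\ref{H:pot}),
$$
L(t,\hat X_t)-L(t,X_t)=\sum_i\big(\ell_i(t,\hat X^i_t,\xi_i)-\ell_i(t,X^i_t,\xi_i)\big),\qquad\xi_i=\sum_{j<i}w_{ij}\psi_{ij}(\hat X^j_t)+z_i^>(X_t).
$$
Let $\bar\xi_i=\hat\sE[\xi_i]$. By the independence of the $\hat X^j$ and by \eqref{eq:close},
$$
\hat\sE\|\xi_i-\bar\xi_i\|\le n_i(t)\coloneqq\sqrt\rho+\sE^\vartheta\big\|z_i^>(X_t)-\sE^\vartheta z_i^>(X_t)\big\|,\qquad\|\bar\xi_i-\bar z_i(t)\|\le C\delta\sum_jw_{ij}\sqrt{r_j}.
$$
Replacing $\xi_i$ by $\bar\xi_i$ changes the expectation of the $i$-th summand by at most $Cn_i(t)$, and turns it into
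$$
\delta\,\sE^\vartheta\big[\ell_i(t,Y^i_t,\bar\xi_i)-\ell_i(t,X^i_t,\bar\xi_i)\big].
$$
As $\p_y\p_\zeta\ell_i$ is bounded, replacing $\bar\xi_i$ by $\bar z_i(t)$ in this expression changes it by at most $C\delta^2\sum_jw_{ij}\sqrt{r_ir_j}$. Note that $\sum_{i,j}w_{ij}\sqrt{r_ir_j}\le\sum_ir_i$.

We now integrate against $\nu$ and add the control costs. The cost of $Y^i$ in the environment $\bar z_i$ is $u_i(0,x_i)$, so the main terms for player $i$ add up to $-\delta r_i$. Hence, with some $C_2\ge1$ independent of $\delta$,
$$
U(0,x)-\cC_\vartheta\le\hat\cC_\vartheta-\cC_\vartheta\le-(\delta-C_2\delta^2)\sum_ir_i+C\sum_i\int n_i\,\d\nu.
$$
Take $\delta=1/(2C_2)$ and average over $\vartheta$. By \eqref{eq:code}, the last term has mean at most $CN\kappa$. The claim follows from \eqref{eq:excess}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:selection}}

\begin{proof}[Proof of \eqref{eq:selection}]
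Fix $i_0\in I_N$. Let $W'_t=W_{t\wedge\tau}+\widetilde W_t-\widetilde W_{t\wedge\tau}$, and let $X'$ be the state under $\phi^*$ driven by $W'$. Then $X=X'$ on $[0,\tau]$, and $X,X'$ are conditionally independent and identically distributed given $\cF_\tau$. By the Markov property,
\begin{equation}\label{eq:replica}
D_i=\frac12\int\sE\|z_i(X_t)-z_i(X'_t)\|^2\,\nu(\d t).
\end{equation}
Take $\Theta=(\mathfrak c(X),\mathfrak c(X'))$, with $\mathfrak c$ from Lemma \ref{lem:code}. Its entropy is at most twice that of $\mathfrak c(X)$, and finer conditioning decreases $\mse$. So \eqref{eq:code} holds for both $X$ and $X'$, and Section \ref{sec:decomp} applies to both with this same $\Theta$. Primes denote the objects attached to $X'$. Put
$$
v_j=u_j-u'_j,\qquad R_j=r_j+r_j'+h_j+h_j',\qquad\text{so that}\quad\sum_j\sE[R_j]\le CN\kappa.
$$

Fix $\vartheta$. On $[0,\tau]$ the two copies have the same states and the same controls $\alpha^j$. By \eqref{eq:convex} and \eqref{eq:close},
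$$
\sE^\vartheta\int_0^\tau|\nabla v_j(t,X^j_t)|^2\d t\le K^2\,\sE^\vartheta\int_0^\tau|(b_j-b_j')(t,X^j_t)|^2\d t\le CR_j.
$$
Since $\nabla v_j$ is $C$-Lipschitz, \eqref{eq:close} allows us to replace $X^j$ by $Y^j$ on the left. The process $Y^j$ has a bounded drift, and $\nabla v_j$ is bounded. Girsanov's theorem, H\"older's inequality with exponents $7$ and $7/6$, and \eqref{eq:girsanov} give
$$
\|\nabla v_j(t)\|_{j,t}^2\le C\big(\sE^\vartheta|\nabla v_j(t,Y^j_t)|^{7/3}\big)^{6/7}\le C\big(\sE^\vartheta|\nabla v_j(t,Y^j_t)|^{2}\big)^{6/7}.
$$
Therefore $\int_0^\tau\|\nabla v_j\|_{j,t}^2\d t\le CR_j^{6/7}$. Apply Theorem \ref{thm:stability} to $\bar z$ and $\bar z'$, bounding the consistency errors by \eqref{eq:close}. With $S_j=\int_0^T\|\nabla v_j\|^2_{j,t}\d t+R_j$, we obtain
$$
\sup_t\|\bar z_i(t)-\bar z'_i(t)\|^2\le C\sum_jw_{ij}S_j,\qquad\sum_jS_j\le C\tau^{-\lambda}\sum_j\big(R_j^{6/7}+R_j\big).
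$$
By Jensen's inequality, $\sum_j\sE[S_j]\le C\tau^{-\lambda}N\kappa^{6/7}=C\tau^{-\lambda}N\rho^{1/7}$. By \eqref{eq:replica}, the triangle inequality and the symmetry between the two copies,
$$
D_i\le C\mse(z_i\mid\Theta)+C\sum_jw_{ij}\sE[S_j].
$$
For $i=i_0$, use \eqref{eq:code}, $w_{ij}\le\rho$ and $\kappa^2\le\rho^{1/7}\le N\rho^{8/7}$. As $i_0$ was arbitrary, this gives the first bound in \eqref{eq:selection}. Averaging over $i$ and using $\sum_iw_{ij}\le1$ gives the second.
\end{proof}

\begin{proof}[Proof of \eqref{eq:distributed}]
The path $\hat z_i$ is an $\cF_\tau$-measurable environment on $[\tau,T]$. Put
$$
\Psi_i=u_i[\hat z_i](\tau,X^i_\tau),\qquad J_i=\sE\bigg[\int_\tau^Tc_i(t,X^i_t,\alpha^i_t)\,\d t+\int_{[\tau,T]}\ell_i(t,X^i_t,z_i(X_t))\,\d\nu\bigg].
$$
Let player $i$ switch to the policy $b_i[\hat z_i]$ at time $\tau$, while the other players keep their control \emph{processes} $\alpha^j$. This leaves $z_i(X)$ unchanged. By \eqref{eq:verif} the switch cannot lower the potential, so by (H.\ref{H:pot}) it cannot lower $J_i$. With or without the switch, replacing $z_i(X)$ by $\hat z_i$ changes her expected cost on $[\tau,T]$ by at most $C\sqrt{D_i}$. Applying Lemma \ref{lem:single} conditionally on $\cF_\tau$ to both controls, we get
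\begin{equation}\label{eq:sandwich}
\sE[\Psi_i]+\frac1{2K}\sE\int_\tau^T\big|\alpha^i_t-b_i[\hat z_i](t,X^i_t)\big|^2\d t-C\sqrt{D_i}\le J_i\le\sE[\Psi_i]+C\sqrt{D_i}.
\end{equation}
This proves \eqref{eq:distributed}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Fix $i$, and let $\beta_i$ be the best response from Proposition \ref{prop:apriori}. The process $\chi_t=\beta_i(t,X_t)-\alpha^i_t$ is bounded by $C$. Let $Z$ be the stochastic exponential of $\int\chi\cdot\d W^i$, and let $\d\sQ=Z_T\,\d\sP$. Under $\sQ$, the process $X$ solves \eqref{eq:state} for the profile $(\beta_i,\phi^*_{-i})$. In particular, $\sQ$ includes the reaction of the other players. Hence
$$
\bar V_i(0,x)=\sE^{\sQ}[\Xi],\qquad\Xi=\int_0^Tc_i(t,X^i_t,\beta_i(t,X_t))\,\d t+\int\ell_i(t,X^i_t,z_i(X_t))\,\d\nu,\qquad|\Xi|\le C.
$$

\begin{proof}[Proof of \eqref{eq:max}]
Let $\tau\in(0,T)$. By the Cauchy--Schwarz inequality and \eqref{eq:girsanov},
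$$
\sE^{\sQ}\int_{[\tau,T]}\|z_i(X_t)-\hat z_i(t)\|\,\d\nu\le C\sqrt{D_i}.
$$
So the prediction $\hat z_i$ stays accurate under the deviation. The cost paid before $\tau$ is at most $C\tau$ in absolute value. Applying \eqref{eq:regret} under $\sQ$ conditionally on $\cF_\tau$, and then \eqref{eq:girsanov} to the bounded $\cF_\tau$-measurable variable $\Psi_i$, we find
$$
\bar V_i(0,x)\ge\sE^{\sQ}[\Psi_i]-C\tau-C\sqrt{D_i}\ge\sE[\Psi_i]-C\sqrt\tau-C\sqrt{D_i}.
$$
On the other hand, $V_i^{0,x}(\phi^*)\le C\tau+J_i$. By \eqref{eq:sandwich} and \eqref{eq:selection},
$$
\Gap_i^{0,x}(\phi^*)\le C\sqrt\tau+C\big(\tau^{-\lambda}N\rho^{8/7}\big)^{1/2}.
$$
The choice $\tau=(N\rho^{8/7})^{1/(\lambda+1)}$ proves \eqref{eq:max} with $q=1/(2\lambda+2)$, provided that this number is less than $T$. If it is not, we use that the running costs are bounded and that $\sE|Z_T-1|\le C\sqrt T$. This gives $\Gap_i^{0,x}(\phi^*)\le C\sqrt T\le C\sqrt\tau$, which is the same bound.
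\end{proof}

\begin{proof}[Proof of \eqref{eq:avg}]
Take $\Theta=\mathfrak c(X)$ from Lemma \ref{lem:code}, with $i_0=1$, and use the notation of Section \ref{sec:decomp}. Let $\eps_i=(\sE h_i)^{1/2}+\mse(z_i\mid\Theta)^{1/2}$, so that $\sum_i\eps_i\le CN\kappa$. By convexity, $c_i(t,y,\alpha^i)\le c_i(t,y,\alpha^i+\theta^i)+C|\theta^i|$. Hence
\begin{equation}\label{eq:avg_upper}
V_i^{0,x}(\phi^*)\le\sE[u_i(0,x_i)]+\sE[r_i]+C\eps_i.
\end{equation}

We now compare $\sQ$ with a measure under which the deviation does not affect the law of $\Theta$. Under $\sP^\vartheta$, the stochastic exponential of $\int\chi\cdot\d B^i$ has terminal value
$$
Z^\vartheta=Z_T\exp\Big(-\int_0^T\chi_t\cdot\theta^i_t\,\d t\Big).
$$
Define the probability measures $\d\sQ^\vartheta=Z^\vartheta\d\sP^\vartheta$ and $\widetilde\sQ=\sum_\vartheta p_\vartheta\sQ^\vartheta$. The density of $\widetilde\sQ$ with respect to $\sP$ is $Z^\Theta$. Using $(1-e^{-a})^+\le|a|$ and \eqref{eq:girsanov},
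$$
\TV(\sQ,\widetilde\sQ)=\sE\big[(Z_T-Z^\Theta)^+\big]\le C\,\sE\Big[Z_T\int_0^T|\theta^i_t|\,\d t\Big]\le C\eps_i.
$$
Under $\sQ^\vartheta$, the process $X^i$ has drift $\beta_i(t,X_t)+\theta^i_t$. It\^o's formula for $u_i(t,X^i_t)$, together with \eqref{eq:single}, \eqref{eq:convex} and $|\nabla u_i|\le C$, gives
$$
\sE^{\sQ^\vartheta}[\Xi]\ge u_i(0,x_i)-C\,\sE^{\sQ^\vartheta}\bigg[\int_0^T|\theta^i_t|\,\d t+\int\|z_i(X_t)-\bar z_i(t)\|\,\d\nu\bigg].
$$
Since $\sE^\vartheta[(Z^\vartheta)^2]\le C$, the last term has average at most $C\eps_i$ over $\vartheta$. Therefore
$$
\bar V_i(0,x)\ge\sE^{\widetilde\sQ}[\Xi]-C\eps_i\ge\sE[u_i(0,x_i)]-C\eps_i.
$$
With \eqref{eq:avg_upper}, this gives $\Gap_i^{0,x}(\phi^*)\le\sE[r_i]+C\eps_i$. Sum over $i$ and apply Proposition \ref{prop:mixture}.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:robust} and Theorem \ref{thm:lower}}

\begin{proof}[Proof of Corollary \ref{cor:robust}]
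In this proof $C$ may depend on $R$. Let $\sP^\phi$ be the law of the state under $\phi$ from $(t,x)$, and let $A=\int_t^T\sum_j|\phi_j-\phi_j^*|^2(s,X_s)\d s$. By \eqref{eq:verif}, $\sE^\phi[A]\le2K\eta$ for every initial condition. This has two consequences. First, $\KL(\sP^\phi|\sP^{\phi^*})\le K\eta$, so Pinsker's inequality and the local Lipschitz continuity of $c_i$ give
$$
V_i^{t,x}(\phi)\le V_i^{t,x}(\phi^*)+C\sqrt\eta.
$$
Second, the Markov property gives $\sE^\phi[A^n]\le n!(2K\eta)^n$, and so $\sE^\phi[e^{A/(4K\eta)}]\le2$ (Khasminskii's lemma).

Let $\phi_i'\in\pi_i$ satisfy $V_i^{t,x}((\phi_i',\phi_{-i}))\le V_i^{t,x}(\phi)$, and let $\sQ$ be the law of the state under this deviation. By the coercivity of $c_i$, $\sE^\sQ\int_t^T|\phi_i'|^2\d s\le C$, so $\KL(\sQ|\sP^\phi)\le C$. The entropy inequality yields $\sE^\sQ[A]\le4K\eta(C+\log2)$. By the equation \eqref{eq:BR} for $\bar V_i$, under $\sQ$,
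$$
\d\bar V_i(s,X_s)=\Big(\Lambda_s-c_i(s,X^i_s,\phi_i')-f_i+\sum_{j\ne i}(\phi_j-\phi_j^*)\cdot\p_j\bar V_i\Big)\d s+\nabla\bar V_i\cdot\d W_s,
$$
where $\Lambda_s=c_i(s,X^i_s,\phi_i')+\phi_i'\cdot\p_i\bar V_i-H_i(s,X^i_s,\p_i\bar V_i)$. Appendix \ref{sec:technical} shows that $|\bar V_i|+|\p_i\bar V_i|\le C$, so $0\le\Lambda_s\le C(1+|\phi_i'|^2)$. Let $E=\sE^\sQ\int_t^T|\nabla\bar V_i|^2\d s$. It\^o's formula for $\bar V_i^2$ gives $E\le C+C\sqrt{\eta E}$, hence $E\le C$. Taking expectations in the last display,
$$
V_i^{t,x}((\phi_i',\phi_{-i}))\ge\bar V_i(t,x)-\big(E\,\sE^\sQ[A]\big)^{1/2}\ge\bar V_i(t,x)-C\sqrt\eta.
$$
Combining the two bounds proves the corollary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The example has a crowd of $n=N-1$ players with two symmetric collective behaviors, which are hard to distinguish near the origin. Player $N$ prefers one of them.

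\emph{Step 1: the game.} Identify $\sR^2$ with $\mathbb C$ and let $\psi(y)=A\operatorname{Re}(y^k)e^{-|y|^2}$, with $A$ so large that $\sE[\psi(W^1_1)^2]>1$. If $\mathcal R$ is the rotation by $\pi/k$, then $\psi\circ\mathcal R=-\psi$. Write $x_N^{(1)}$ for the first coordinate of $x_N$, and $m(x)=\frac1n\sum_{j\le n}\psi(x_j)$. Take $c_i(t,y,\cdot)=|\cdot|^2/2$ and $f_i=0$. For parameters $a\in(0,1)$ and $\Lambda>0$, let the terminal costs be
\begin{gather*}
g_N=\big(\Lambda-a\sin x_N^{(1)}\big)m(x),\\
g_j=-\frac{\psi(x_j)}n\Big(\sum_{l\le n,\,l\ne j}\psi(x_l)+a\sin x_N^{(1)}\Big)-\frac{\psi(x_j)^2}{2n},\qquad j\le n.
\end{gather*}
After rescaling the aggregates, (H.\ref{H:reg}) holds with $\cH=\sR$, $w_{ij}=1/n$, and $K$ depending only on $k$ and $\Lambda$. Condition (H.\ref{H:pot}) holds with $F=0$ and
$$
G(x)=-\frac n2m(x)^2-a\,m(x)\sin x_N^{(1)}.
$$
In particular, $\phi^*$ does not depend on $\Lambda$. By \eqref{eq:hopf}, the law $\sP_{t,x}$ of the state under $\phi^*$ is the Wiener measure from $(t,x)$ tilted by $e^{-G(X_1)}$. Let $\sP^0_{t,x}$ be the same law for $a=0$. Under it $X^N$ is a Brownian motion independent of the crowd, and $\d\sP_{t,x}/\d\sP^0_{t,x}=1+O(a)$. We omit the subscript when $(t,x)=(0,0)$, and write $m$ for $m(X_1)$. From now on constants depend only on $k$. Let $\tau=\eps n^{-1/k}$, with $\eps\in(0,1)$ to be chosen.

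\emph{Step 2: the crowd is still undecided at time $\tau$.} Under $\sP^0$, let $\xi=m+n^{-1/2}\xi'$ with $\xi'$ an independent standard Gaussian variable (the Hubbard--Stratonovich transformation). The density of $\xi$ is proportional to $\exp(n(\Gamma(\xi)-\xi^2/2))$, where $\Gamma(\xi)=\log\sE[e^{\xi\psi(W^1_1)}]$. Given $\xi$, the paths of the crowd are independent Brownian paths tilted by $e^{\xi\psi(X^j_1)}$. The function $\Gamma$ is even and $\Gamma''(0)>1$, so $\Gamma(\xi)-\xi^2/2$ is strictly increasing on some interval $[0,3\xi_0]$. Hence $\sP^0(|\xi|\le\xi_0)\to0$ and $\liminf_n\sE^0[m^2]\ge\xi_0^2$.

Given $\xi$, the law of one path up to time $t$ has density $p_\xi(t,X^j_t)$ with respect to the Wiener measure, where
$$
p_\xi(t,y)=e^{-\Gamma(\xi)}\,\sE\big[e^{\xi\psi(y+W^1_{1-t})}\big].
$$
For $|\xi|\le\|\psi\|_\infty+1$, this function is bounded below and has bounded $y$-derivatives of every order. The difference $p_\xi-p_{-\xi}$ changes sign under $\mathcal R$, and so does its Taylor polynomial of degree $k-1$ at the origin. That polynomial contains only angular frequencies $l$ with $|l|<k$, on which $\mathcal R$ has eigenvalues different from $-1$. It therefore vanishes, and $|p_\xi-p_{-\xi}|\le C|y|^k$.

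Consequently the one-player laws up to time $t$ for $\xi$ and $-\xi$ have $\chi^2$-divergence, and hence relative entropy, at most $Ct^k$. By Pinsker's inequality, the two laws of the whole crowd up to time $t\le\tau$ are within $C(nt^k)^{1/2}\le C\eps^{k/2}$ in total variation. Since $\xi$ is symmetric, every $\cF_t$-measurable $h$ with $|h|\le1$ satisfies $|\sE^0[\xi h]|\le C\eps^{k/2}+o(1)$, where $o(1)$ accounts for $|\xi|>\|\psi\|_\infty+1$. Thus $\sE^0|\sE^0[m\mid\cF_t]|\le C\eps^{k/2}+o(1)$. As $m$ is bounded, we can fix $\eps$ such that for all large $n$,
\begin{equation}\label{eq:undecided}
\sE^0\big[\Var^0(m\mid\cF_t)\big]\ge\xi_0^2/2\qquad\text{for all }t\le\tau.
\end{equation}

\emph{Step 3: player $N$ can influence the outcome.} Let $M(t,x)=\sE_{t,x}[m]$, and let $\p$ denote the derivative in $x_N^{(1)}$. Differentiating the tilted expectation,
$$
\p M(t,x)=a\Cov_{t,x}\big(m,\,m\cos X_1^{N,(1)}\big)=a\Big(e^{-(1-t)/2}\cos\big(x_N^{(1)}\big)\Var^0_{t,x}(m)+O(a)\Big).
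$$
Let player $N$ deviate to $\phi'_N=\phi^*_N-(1,0)\mathbf 1_{\{t<\tau\}}$, and let $\sQ$ be the resulting law. Then $\TV(\sQ,\sP^0)\le C(\sqrt\tau+a)$. By \eqref{eq:undecided} and the independence under $\sP^0$,
$$
\sE^\sQ[\p M(t,X_t)]\ge a\big(e^{-1/2}\xi_0^2/2-C\sqrt\tau-Ca\big),\qquad t\le\tau.
$$
Fix $a$ so small that the right side is at least $a\xi_0^2/4$ for large $n$. Since $M(t,X_t)$ is a $\sP$-martingale, It\^o's formula gives
$$
\sE^\sQ[m]-\sE[m]=-\sE^\sQ\int_0^\tau\p M(t,X_t)\,\d t\le-a\xi_0^2\tau/4.
$$

\emph{Step 4: the deviation pays.} Let $v(t,x)$ be the cost of player $N$ under $\phi^*$ without the term $\Lambda m$. By \eqref{eq:hopf}, $\phi^*_N(t,x)=(a\,\sE_{t,x}[m\cos X_1^{N,(1)}],0)$, which is bounded and Lipschitz in $x_N$ uniformly in $n$. Translating the Brownian path of player $N$ by $h$ thus changes both her realized cost and the logarithm of the tilt by $O(|h|)$. So $|\p v|\le C$. By It\^o's formula, the deviation raises this part of her cost by
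$$
\sE^\sQ\int_0^\tau\Big(\tfrac12|\phi'_N|^2-\tfrac12|\phi_N^*|^2-\p v\Big)\d t\le C\tau.
$$
Therefore $\Gap_N^{0,0}(\phi^*)\ge(\Lambda a\xi_0^2/4-C)\tau$. For $\Lambda$ large, depending only on $k$, this is at least $\tau\ge\eps N^{-1/k}$.
\end{proof}

\appendix
\section{Proofs of Technical Results}\label{sec:technical}

Condition (H.\ref{H:reg})(2) gives $|a|^2/(4K)-C\le c_i\le C(1+|a|^2)$ and $|\p_yc_i|+|\p_tc_i|\le C(1+|a|)$. Also $\p_pH_i=\hat a_i$ and $\p_yH_i=\p_yc_i(t,y,\hat a_i)$.

We use the following classical result \cite[Chapter V, Theorem 8.1]{LSU}. Suppose that $h(t,x,p)$ has at most quadratic growth in $p$, uniformly in $(t,x)$, and is uniformly H\"older continuous when $p$ ranges over a bounded set. Then the equation $\p_tw+\frac12\Delta w+h(t,x,\nabla w)=0$, with a terminal condition in $C^3_b$, has a solution for which $w$, $\p_tw$, $\nabla w$ and $\nabla^2w$ are bounded and H\"older continuous. These bounds may depend on $N$. They serve only to justify It\^o's formula and the standard verification argument. In our cases $h$ is Lipschitz in $(x,p)$ for bounded $p$. So $\nabla w$ solves a heat equation with a bounded source and belongs to $W^{1,2}_{r,\rm loc}$ for all finite $r$, and the It\^o--Krylov formula \cite[Section 2.10]{Krylov} applies to it.

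\begin{proof}[Proof of Lemma \ref{lem:single}]
The cited result gives the solution, and It\^o's formula with \eqref{eq:convex} gives \eqref{eq:regret} and its equality case. Thus $u$ is the value function. Comparison with the zero control shows that $|u|\le C$ and that the optimal control satisfies $\sE\int|a_s|^2\d s\le C$. Using this same control process from $y+h$ changes the cost by at most $C|h|$, so $|\nabla u|\le C$.

The function $H_i(s,\cdot,\nabla u)+f_i(s,\cdot,\zeta_i(s))$ is then Lipschitz with constant $C(1+\|\nabla^2u(s)\|_\infty)$. Duhamel's formula and the gradient estimate for the heat semigroup give
$$
\|\nabla^2u(t)\|_\infty\le C+C\int_t^T(s-t)^{-1/2}\big(1+\|\nabla^2u(s)\|_\infty\big)\,\d s.
$$
Iterating this inequality once and applying Gronwall's inequality gives $|\nabla^2u|\le C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:apriori}]
(1) The cited result gives $U$ and the Lipschitz continuity of $\phi^*$. It\^o's formula and \eqref{eq:convex} give \eqref{eq:verif} and $U(t,x)=\Phi^{t,x}(\phi^*)$. Let $\alpha$ be the optimal control process from $(t,x)$. Replace $\alpha^i$ by zero and keep the other processes. By (H.\ref{H:pot}) this changes $F$ and $G$ by at most $2K$, so optimality implies $\sE\int|\alpha^i_s|^2\d s\le C$. Now use $\alpha$ from the initial state in which $x_i$ is replaced by $x_i+h$. By (H.\ref{H:pot}) again, the cost changes by at most $C|h|$. Hence $|\p_iU|\le C$ and $|\phi^*_i|\le C$.

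(2) The cited result gives a classical solution of
\begin{equation}\label{eq:BR}
\p_tw+\tfrac12\Delta w+\sum_{j\ne i}\phi^*_j\cdot\p_jw+H_i(t,x_i,\p_iw)+f_i(t,x_i,z_i(x))=0,\qquad w(T,x)=g_i(x_i,z_i(x)).
\end{equation}
By verification, $w=\bar V_i$, and $\beta_i=\hat a_i(t,x_i,\p_iw)$ is optimal among all square-integrable progressive controls. It remains to prove that $|\p_iw|\le C$.

Let $X$ be the state under $(\beta_i,\phi^*_{-i})$ from $(t,x)$, and evaluate all functions along $X$. Comparison with the zero control gives $|w|\le C$ and $\sE\int|\beta_i|^2\d s\le C$. Since $\d w=-(c_i+f_i)\d s+\nabla w\cdot\d W$, It\^o's formula for $w^2$ gives
\begin{equation}\label{eq:energy1}
\sE\int_t^T\sum_j|\p_jw|^2\,\d s\le C.
\end{equation}
Differentiate \eqref{eq:HJB} in $x_i$, noting that $\p_iF=\p_yf_i$ because $z_i$ does not depend on $x_i$. This gives
$$
\d(\p_iU)=\big(\p_{ii}U\,(\beta_i-\phi_i^*)-\p_yH_i(s,X^i_s,\p_iU)-\p_yf_i\big)\d s+\sum_j\p_{ij}U\,\d W^j_s.
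$$
As $\p_iU$ is bounded by $C$, It\^o's formula for $|\p_iU|^2$ and Young's inequality yield
\begin{equation}\label{eq:energy2}
\sE\int_t^T\sum_j|\p_{ij}U|^2\,\d s\le C+C\,\sE\int_t^T|\beta_i-\phi^*_i|^2\,\d s\le C.
\end{equation}
Finally, differentiate \eqref{eq:BR} in $x_i$ to obtain
$$
\p_iw(t,x)=\sE\bigg[\p_yg_i+\int_t^T\Big(\p_yf_i+\p_yc_i(s,X^i_s,\beta_i)+\sum_{j\ne i}(\p_i\phi_j^*)^\top\p_jw\Big)\d s\bigg].
$$
For $j\ne i$ we have $|\p_i\phi_j^*|\le C|\p_{ij}U|$. The Cauchy--Schwarz inequality, \eqref{eq:energy1} and \eqref{eq:energy2} now give $|\p_iw|\le C$, and hence $|\beta_i|\le C$.
\end{proof}

\end{document}
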